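# Global Static Output-Feedback Stabilization of Two-Dimensional Polynomial Systems Is Undecidable: Application to IDA-PBC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent version of Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) obtains static output feedbacks for planar systems from an ordinary differential equation. We ask whether this, or any other procedure, can handle every stabilizable planar system. Every smooth, globally stabilizing output feedback with a Hurwitz closed-loop Jacobian satisfies the design conditions. However, *no algorithm* decides whether these conditions can be met, or whether any locally Lipschitz static output feedback is globally stabilizing. This holds for polynomial plants with two states, one affine input, the second state as output, integer coefficients and bounded degree. One such plant has a smooth globally stabilizing IDA-PBC but *no computable one*. If the input may enter polynomially, stabilizability is $\Sigma^1_1$-complete. The proofs make the return map of large orbits multiply distant values of the feedback, so that the graph of a stabilizing feedback has to record a computation.

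## I. Introduction and Background on Output-Feedback IDA-PBC

Energy shaping turns the search for a controller into the search for a closed loop of a prescribed structure. In IDA-PBC [1], [2] this structure is port-Hamiltonian, and it is reached by solving a matching partial differential equation. One variant in [2] eliminates the energy function by means of Poincaré's Lemma. It gave a voltage-feedback controller for the Boost converter in [3]. Cisneros, Fang, He and Ortega [4] developed this variant for the systems

$$\dot x=f(x,u),\qquad y=x_2,\qquad x\in\mathbb R^2,\quad u\in\mathbb R. \tag{1}$$

For a well-chosen interconnection and damping matrix, the matching condition becomes an ordinary differential equation (ODE) for the feedback $u=\hat u(y)$. Such matrices are found in [4] for three power converters. Two questions remain. Which stabilizing feedbacks can be obtained in this way? Can the design be made systematic for all plants (1)?

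There are reasons to expect that it can. For linear plants and gains, static output-feedback stabilizability is decidable in every dimension [5], although it is NP-hard [6], [7]. Lyapunov stability and global asymptotic stability of polynomial vector fields were recently shown to be undecidable [8], [9], but in state spaces of sufficiently large dimension. In the plane, the Poincaré–Bendixson Theorem rules out complicated recurrence. The planar hardness results of [10] concern vector fields given by oracles or programs, rather than by polynomials.

The contributions of this paper are the following.

**G1** The conditions of [4] capture every smooth, globally stabilizing static output feedback whose closed-loop Jacobian is Hurwitz.

**G2** Solvability of these conditions is undecidable for input-affine planar polynomial plants of bounded degree. So is global stabilizability by locally Lipschitz static output feedback.

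**G3** One such plant is globally stabilized by a smooth IDA-PBC, but by no computable locally Lipschitz static output feedback.

**G4** For polynomial plants that may be nonlinear in the input, as allowed in [4], the stabilizability problem is $\Sigma^1_1$-complete.

To the best of our knowledge, G2 is the first undecidability result for stabilization of planar polynomial systems. The computation is stored in the feedback, and each large orbit checks a finite piece of it. We borrow the prime-power coding of register machines from [11]. Our clauses resemble arithmetic with unary predicates [12], and the use of commutators to multiply is familiar from [13]. The new step is to impose such clauses through the return map of a planar polynomial plant.

Section II states the results. Section III constructs plants that test their own feedback, and Section IV uses them to encode machines. Section V treats plants that are nonlinear in the input, and Section VI concludes. The asymptotic estimates are proved in the appendices.

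**Notation.** A *feedback* is a locally Lipschitz map $\hat u:\mathbb R\to\mathbb R$, and $\hat f(x):=f(x,\hat u(x_2))$. It is a *stabilizer* if the origin is a globally asymptotically stable equilibrium of $\hat f$. Smooth means $C^\infty$, and periodic orbits are nonconstant.

## II. Scope and Limits of the Poincaré's Lemma-Based IDA-PBC

We call a smooth feedback an *IDA-PBC* if there is a smooth matrix

$$Q(x)=\begin{bmatrix}\alpha_1(x)&\beta(x)\\-\beta(x)&\alpha_2(x)\end{bmatrix}$$

satisfying the conditions of [4, Proposition 1]:

- **C1.** $\det Q\neq0$.
- **C2.** $\alpha_1\le0$ and $\alpha_2\le0$.
- **C3.** The Jacobian of $Q\hat f$ is symmetric, that is, $Q\hat f=\nabla P$ for some $P$.
- **C4.** $\hat f(0)=0$.
- **C5.** $\nabla^2P(0)>0$.
- **C6.** The largest invariant subset of $\{\alpha_1\hat f_1^2+\alpha_2\hat f_2^2=0\}$ is $\{0\}$.

In [4] the matrix may also depend on $u$, which makes no difference once $\hat u$ is substituted. The IDA-PBC is *proper* if $P$ can be taken radially unbounded.

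**Proposition 1.** Consider a smooth plant (1).

(i) Under an IDA-PBC there is no periodic orbit and no nonzero equilibrium. A proper IDA-PBC is a stabilizer.

(ii) Every smooth stabilizer for which $\hat f$ has a Hurwitz Jacobian at the origin is a proper IDA-PBC.

*Proof.* Claim (i) follows from $\dot P=\alpha_1\hat f_1^2+\alpha_2\hat f_2^2\le0$ and LaSalle's Theorem.

For (ii), write $\hat f=J(x)x$ with $J$ smooth. Let $M>0$ solve $MJ(0)^{-1}+J(0)^{-\top}M=-2I$. Then $P_0=\frac12x^\top Mx$ has a negative derivative on some set $\{0<P_0\le c\}$. Let $V$ be a smooth, radially unbounded, strict Lyapunov function [15, Theorem 4.17], and choose $c'>0$ with $\{V\le c'\}\subset\{P_0<c\}$.

Put $P=\sigma_1(P_0)+\sigma_2(V)$ with smooth $\sigma_i$. Here $\sigma_1$ is the identity near zero, has positive derivative on $[0,c)$ and is constant afterwards. The function $\sigma_2$ vanishes on $[0,c']$, has positive derivative afterwards and is unbounded. Then $P$ is radially unbounded, equals $P_0$ near zero, and satisfies $\dot P<0$ for $x\ne0$.

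Away from the origin, $Q\hat f=\nabla P$ holds with

$$\alpha_1=\alpha_2=\dot P/|\hat f|^2,\qquad \beta=(\hat f_2\,\partial_1P-\hat f_1\,\partial_2P)/|\hat f|^2 .$$

Near the origin, $\hat f_1$ and $\hat f_2$ are coordinates. The sum of the off-diagonal entries of $MJ^{-1}$ vanishes at zero, so it equals $c_1\hat f_1+c_2\hat f_2$ with smooth $c_i$. There we take

$$Q=MJ^{-1}+\begin{bmatrix}c_1\hat f_2&-c_1\hat f_1\\-c_2\hat f_2&c_2\hat f_1\end{bmatrix}.$$

Both matrices have the required form and negative diagonal entries. Joining them by a partition of unity gives C1–C6. ∎

*Remark 1.* Claim (ii) adapts known converse results [1], [14] to the matrices of [4]. The global conclusion of [4, Proposition 1] needs an additional hypothesis such as properness. Indeed, $\hat f=-\nabla P$ with $P=x_1^2+x_2^2(1+x_1)^3$ satisfies C1–C6. Since $P(-2,3)<0$, the trajectory from $(-2,3)$ does not converge to zero.

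The next proposition is the main result.

**Proposition 2.** Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There is a polynomial map $f(x,u,\kappa)$, affine in $u$ and with integer coefficients, such that the planar plants

$$\dot x=f(x,u,3^e),\qquad y=x_2,\qquad e\in\mathbb N, \tag{2}$$

have the following properties.

- **S1.** If $e\in\mathcal K$, every feedback leaves a periodic orbit or a nonzero equilibrium.
- **S2.** If $e\notin\mathcal K$, there is a proper IDA-PBC with $|\hat u|\le\frac12$. Every feedback within $\frac1{10}$ of it in the supremum norm is a stabilizer.
- **S3.** For every $e$, the origin is locally exponentially stable under every feedback. A smooth *state* feedback, independent of $e$, makes it globally asymptotically stable.

Taking for $\mathcal K$ the halting set, no algorithm decides whether (2) has a stabilizer, and none decides whether C1–C6 can be satisfied.

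The knowledge that a solution exists does not make it possible to compute one. Recall that a real function is *computable* if an algorithm approximates its values to any given accuracy from approximations of its argument.

**Proposition 3.** There is an input-affine polynomial plant (1) with integer coefficients that has a proper IDA-PBC, but has no computable stabilizer and no computable IDA-PBC.

*Remark 2.* The solution of an initial value problem with computable data is computable whenever it is unique [16]. Hence no stabilizer of this plant is the solution of such an ODE.

A property is *arithmetical* if it is obtained from a decidable relation by finitely many quantifiers over the integers. It is $\Sigma^1_1$ if it asserts the existence of an integer sequence with an arithmetical property. A $\Sigma^1_1$ set is *complete* if every $\Sigma^1_1$ set reduces to it by a computable map. Complete sets are not arithmetical [17].

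**Proposition 4.** Consider the plants (1) that are polynomial in $(x,u)$ with integer coefficients. The set of those having a stabilizer is $\Sigma^1_1$-complete. This is already true within one family of the form (2), nonlinear in $u$, in which every plant with a stabilizer has a proper IDA-PBC.

*Remark 3.* The criterion of [4] asks for the existence of certain functions. By Proposition 4, an exact criterion for this class cannot avoid such a quantifier. In particular, it cannot be a sign test on a number obtained from computable quantities by finitely many limits, suprema and infima over integer indices.

## III. Planar Plants That Test Their Feedback

Large orbits will be labelled by an amplitude $E$. We arrange that the change of $E$ in half a turn is, to leading order, a prescribed polynomial in local averages of the feedback.

### A. Readings and words

Let $N\ge4$ be an integer to be fixed later. Put $K(z)=(1+z^2)^{-N}$ and $\bar K=\int_{\mathbb R}K$. For a bounded function $h$ and $\gamma\in\{0,4\}$, define

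$$\langle h\rangle_\gamma(t)=\frac1{\bar K}\int_{\mathbb R}t^\gamma K\big(t^\gamma(s-t)\big)h(s)\,ds,\qquad t>0 .$$

This is an average of $h$ around $t$, of width $t^{-\gamma}$.

A *signal* is a measurable map $w:\mathbb R\to[-1,1]$. A feedback with $|\hat u|\le1$ defines two signals, $w_\pm(s)=\hat u(\pm\sqrt s)$ for $s\ge0$, extended by zero.

A *probe* is a triple $(\psi,\phi,\gamma)$. Here $\phi(E)=aE+b$ with integers $a\ge1$ and $b\ge0$. The function $\psi(s,u,\lambda)$ is rational over $\mathbb Q$ and bounded on $\mathbb R\times[-1,1]\times\mathbb R^2$. Its denominator is at least one and is independent of $u$. The vector $\lambda$ is a parameter. The *reading* of the probe is

$$\xi(E)=\big\langle\psi(\cdot,w(\cdot),\lambda)\big\rangle_\gamma\big(\phi(E)\big).$$

*All estimates below refer to $E\to\infty$ and are uniform in the signal and in $\lambda$.*

A probe, a rational number $c$ and an integer exponent $k\ge10$ define the equation

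$$\frac{dE}{ds}=F(E,s)\,\psi(s,w(s),\lambda),\qquad F=cE^{-k}\phi^\gamma K\big(\phi^\gamma(s-\phi)\big), \tag{3}$$

where $\phi=\phi(E)$. Its transition map from $s=-\infty$ to $s=+\infty$, defined for large $E$, is a *letter*. A *word* is a finite composition of letters and their inverses.

**Lemma 1.** Let $\xi$ be the vector of readings of finitely many probes. Let $\Pi(E,\xi)$ be a polynomial over $\mathbb Q$, and write $\Pi_w(E)=\Pi(E,\xi(E))$. There is an integer $d$ such that, for every sufficiently large integer $m$, some word satisfies

$$W(E)=E+\bar K^dE^{-m}\,\Pi_w(E)+O(E^{-m-1}). \tag{4}$$

The word uses only the given probes and one with $\psi=1$. The choices of $d$, $m$ and the sequence of letters do not depend on $N$.

*Proof.* See Appendix A. ∎

### B. A vector field that follows a word

Let $W=R_L^{\sigma_L}\circ\dots\circ R_1^{\sigma_1}$, with $\sigma_j=\pm1$, satisfy (4). Index the data of the letter $R_j$ by $j$. Fix $N\ge2m+4$, larger than every exponent in $W$.

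Let $\theta$ be the polar angle of $x$, and let $\theta_j=\arctan j$. Choose a positive trigonometric polynomial $\omega$ in $2\theta$, with rational coefficients, such that $A(\theta):=\omega(\theta)\sin^2\theta$ satisfies

$$A(\theta_j)=a_j,\qquad A'(\theta_j)=\sigma_j,\qquad A(\pi/2)=1 .$$

To find $\omega$, take a smooth positive $\pi$-periodic function with the required values and derivatives. Approximate it in $C^1$ by a trigonometric polynomial in $2\theta$ with rational coefficients, and remove the small errors by Hermite interpolation. The interpolation conditions are linear over $\mathbb Q$, so the coefficients remain rational.

Define

$$E=|x|^2/\omega(\theta),\qquad s=x_2^2=EA(\theta).$$

Thus a level curve of $E$ crosses the value $s=\phi_j(E)$ near the angle $\theta_j$, in the direction $\sigma_j$. Fix $\delta_0>0$ so that the sectors $|\theta-\theta_j|\le\delta_0$ are disjoint, lie in $(0,\pi/2)$, and have $|A'|\ge\frac12$. Put

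$$\Psi=\frac{E^N}{E^N+\Lambda_0}\sum_{j=1}^L\frac{F_j(E,s)\,\psi_j(s,u,\lambda)}{1+\big(E\sin^2(\theta-\theta_j)\big)^N}.$$

The supremum of $|\Psi|$ over $x\neq0$, $|u|\le1$ and $\lambda$ tends to zero as $\Lambda_0\to\infty$. Fix an integer $\Lambda_0$ with $|A\Psi|\le\frac12$. On $\mathbb R^2\setminus\{0\}$, let $X(x,u,\lambda)$ be the vector field

$$\dot E=EA'\Psi,\qquad\dot\theta=1-A\Psi . \tag{5}$$

It is $\pi$-periodic in $\theta$ and satisfies $dE=\Psi\,ds$.

**Lemma 2.** Let $E(\theta)$ solve

$$\frac{dE}{d\theta}=\frac{EA'\Psi}{1-A\Psi}+O(E^{1-N/2}) \tag{6}$$

with $|u|\le1$ and with $E(0)=E_*$ large. Suppose that $u=w_j(s)$ in the $j$th sector, where $w_j$ is a signal. Then $|E(\theta)-E_*|\le1$ on $[0,\pi]$, and

$$E(\theta)=W(E_*)+O(E_*^{-m-1}),\qquad\theta_L+\delta_0\le\theta\le\pi ,$$

where the $j$th letter is evaluated at $w_j$.

*Proof.* See Appendix B. ∎

### C. The polynomial plants

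**Lemma 3.** Suppose that every probe has $\psi$ affine in $u$, and that $\Pi_w\ge-2$ for all $N$, $w$ and $\lambda$. There is an $N$ with the following property. For every sufficiently large $E_0$, there are $E_1>E_0$ and an input-affine polynomial $f(x,u,\lambda)$ over $\mathbb Z$ such that, for all $\lambda$:

(a) A feedback with $|\hat u|<1$ and $\Pi_{w_\pm}\le-\frac12$ on $[E_0,\infty)$ is a stabilizer.

(b) If a feedback leaves no periodic orbit and no nonzero equilibrium, then $|\hat u|<1$ and $\Pi_{w_+}<3$ on $[E_1,\infty)$.

(c) Under every feedback, the origin is an equilibrium with a Hurwitz Jacobian. A smooth state feedback, independent of $\lambda$, is globally stabilizing.

*Proof. Construction.* Take $W$ from Lemma 1 with $m\ge11+\deg_E\Pi$. Append to it the pair $R^{-1}\circ R$, where $R$ has $\psi=u$, $\phi(E)=E$, $\gamma=4$, $c=1$ and $k=10$. This does not change (4), and it will be used for (c). In Cartesian coordinates, (5) reads

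$$X=\dot\theta\begin{bmatrix}-x_2\\x_1\end{bmatrix}+\frac12\Big(\frac{\dot E}E+\dot\theta\,\frac{\omega'}\omega\Big)x ,$$

which is rational over $\mathbb Q$.

Let $q(x,\lambda)\ge1$ be the product of the denominators of the $\psi_j$. The remaining denominators are positive for $x\neq0$ and bounded away from zero for $|x|\ge1$. Let $\Delta(x)$ be their product times a high power of $|x|^2$. Then $q\Delta X$ is a polynomial divisible by $|x|^2$, and $1/\Delta=O(E^{-N})$. For a positive integer $\Lambda$, define

$$Y(x,u)=q\,(\Delta X-\Lambda x),\qquad f=\mu\,Y(x,u)+\nu\,Y(x,0), \tag{7}$$

$$\mu=(x_1^2-1)^2(1+|x|^2)^N,\qquad\nu=1+x_1^2+2x_1u .$$

This $f$ is affine in $u$, and a positive constant factor makes its coefficients integers. Before that scaling, $\hat f=-2q(0,\lambda)\Lambda x+O(|x|^2)$ near the origin. This proves the first part of (c).

*The bound on the feedback.* If $|\hat u(y)|=1$ for some $y$, then $\mu=\nu=0$ at $(-\hat u(y),y)$, which is a nonzero equilibrium. Suppose instead that $|\hat u|>1$ everywhere. On the line $x_2=0$ we have $A=A'=0$, so $f=(\mu+\nu)Y(x,0)$. The factor $\mu+\nu$ is positive at $x_1=0$ and negative at $x_1=-\operatorname{sign}\hat u(0)$. There is again a nonzero equilibrium. By continuity, the only remaining case is $|\hat u|<1$.

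*The half-turn maps.* For $|u|<1$ we have $\nu>0$, and

$$f=(\mu+\nu)\,Y(x,\tilde u),\qquad\tilde u=u\mu/(\mu+\nu).$$

Thus the orbits of $f$ are those of $X(x,\tilde u,\lambda)-\Lambda x/\Delta$, and $\dot\theta>0$ for $x\neq0$. In the sectors, $\tilde u-u=O(E^{-N})$. The damping term $-\Lambda x/\Delta$ lowers $dE/d\theta$ by $O(E^{1-N})$. By Lemma 2, the maps across the upper and lower half-planes are

$$\Phi_\pm(E)=E+\bar K^dE^{-m}\,\Pi_{w_\pm}(E)+O(E^{-m-1}), \tag{8}$$

with or without damping. Without damping, the error constant does not involve $\Lambda$.

*Claim (a).* Take $E_0$ so large that, under the hypothesis of (a), the undamped maps satisfy

$$\Phi_\pm(E)\le E-\tfrac14\bar K^dE^{-m},\qquad E\ge E_0 .$$

On $\{0<E\le E_0\}$, both $\Delta$ and the ratio $\dot E/E$ in (5) are bounded. We can therefore fix $\Lambda$ so that the damped field has $\dot E<0$ there, for all $|u|\le1$ and all $\lambda$. This set then lies in the domain of attraction.

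A trajectory that never enters it has $dE/d\theta$ bounded above, so it makes infinitely many half-turns. By scalar comparison with the undamped equation, each complete half-turn lowers $E$ by at least $\frac14\bar K^dE^{-m}$. This is impossible while $E>E_0$.

*Claim (b).* With $\Lambda$ fixed, suppose that $\Pi_{w_+}(E)\ge3$. By (8) and $\Pi_{w_-}\ge-2$, a full turn raises $E$ by at least $(1-o(1))\bar K^dE^{-m}$. This is positive for $E\ge E_1$ if $E_1$ is large. The backward orbit is then enclosed by this turn and a segment of the positive $x_1$-axis. It also avoids the forward invariant set $\{E\le E_0\}$. As there is no nonzero equilibrium, the Poincaré–Bendixson Theorem gives a periodic orbit.

*Claim (c).* Choose a smooth state feedback with $|u|\le\frac12$ as follows. For $|x|\ge1$, it equals $-\frac12$ on the sector of $R$ and on the opposite sector. It vanishes on the other sectors and their opposites. By Lemma 2, both undamped half-turn maps are $E-\frac12\bar KE^{-10}+O(E^{-11})$. The argument for (a) applies if $E_0$ is large. ∎

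## IV. Encoding of Register Machines

### A. Clauses as constraints on the feedback

Let $S_0,\dots,S_{D-1}$ be unknown sets of positive integers, with $D$ even. A *clause* is a finite disjunction of statements $an+b\in S_k$ or $an+b\notin S_k$. Here $a\ge1$ and $b\ge0$ are integer constants, and $n$ is the only variable. Fix finitely many clauses.

Merge the sets into one sequence by putting $\tau(Dn+k)=1$ if $n\in S_k$, and $\tau(Dn+k)=-1$ otherwise. Each clause then fails at $n$ exactly when $\epsilon_i\tau(\phi_i(n))=1$ for all $i$, for certain signs $\epsilon_i$ and affine maps $\phi_i$. Let $\bar a\ge D$ be an integer bounding all their slopes, and put $\delta=1/(8\bar a)$. Define

$$v=\langle2w\rangle_4,\qquad\zeta_i=\Big\langle\frac1{1+(10D/\delta)^2(\,\cdot-\lambda_i)^2}\Big\rangle_4,\quad i=1,2 .$$

Let $\xi$ collect the readings $v(E)$, $v(E+1)$, $v(DE)$, $\zeta_1(E)$, $\zeta_2(E)$ and all the $v(\phi_i(E))$. It lies in a cube $[-2,2]^r$. Let $\mathcal B$ be the closed subset of the cube on which at least one of the following holds:

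- **B1.** $|v(E)|\ge\frac12$ and $|v(E+1)|\le\frac12$.
- **B2.** $|v(E)|\ge\frac12$ and, for some clause, $\epsilon_iv(\phi_i(E))\ge\frac12$ for all $i$.
- **B3.** $\zeta_1(E)\ge\frac12$ and $|v(E)|\le\frac12$.
- **B4.** $\zeta_2(E)\ge\frac12$ and $v(DE)\le\frac12$.

Distances are measured in the maximum norm. By the Weierstrass Theorem, some polynomial $\Pi(\xi)$ over $\mathbb Q$ is within $\frac12$ of $\max\{-\frac32,\ \frac72-20\operatorname{dist}(\xi,\mathcal B)\}$ on the cube. Hence

$$\Pi\ge-2,\qquad\Pi\ge3\ \text{ on }\mathcal B,\qquad\Pi\le-1\ \text{ if }\operatorname{dist}(\xi,\mathcal B)\ge\tfrac14 . \tag{9}$$

**Lemma 4.** For each $N$ there is a number $\bar E$ such that the following holds for all integers $\lambda_2\ge\lambda_1\ge\bar E$.

(i) If $\Pi_w<3$ on $[\lambda_1,\infty)$, then $|v(n)|>\frac12$ for all integers $n\ge\lambda_1$. The sets $S_k=\{n:v(Dn+k)>0\}$ satisfy the clauses for all $n\ge\lambda_1$, and $\lambda_2\in S_0$.

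(ii) Suppose that some sets satisfy the clauses for all $n\ge1$, with $\lambda_2\in S_0$. Then there is a smooth signal $w$, supported in $(0,\infty)$, with $|w|\le\frac12$, such that $\Pi_{w'}\le-1$ on $[\bar E,\infty)$ whenever $\sup|w'-w|\le\frac1{10}$.

*Proof.* (i) By (9), the readings avoid $\mathcal B$ for $E\ge\lambda_1$. Since $\zeta_i(\lambda_i)=1-o(1)$, avoiding B3 and B4 gives $|v(\lambda_1)|>\frac12$ and $v(D\lambda_2)>\frac12$. Avoiding B1 propagates the first inequality to all larger integers. Avoiding B2 then gives the clauses.

(ii) We place a plateau at each integer and let the plateaus widen slowly. Put $d_n=\delta(2-1/n)$. Let $h_n:\mathbb R\to[0,1]$ be smooth, equal to one for $|t|\le d_n$, and equal to zero for $|t|\ge d_n+\delta n^{-3}$. Define

$$w(s)=\tfrac12\sum_{n\ge D}\tau(n)\,h_n(s-n). \tag{10}$$

Let $r_n=(d_n+d_{n+1})/2$, and note that $d_{n+1}-d_n=\delta/(n(n+1))$. For each fixed $c>0$, the kernel defining $v(t)$ has mass $O(t^{-6})$ at distances greater than $ct^{-2}$ from $t$. Hence, if $n$ is an integer nearest to $t$,

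$$\begin{aligned}
v(t)&=O(t^{-6})&&\text{if }|t-n|>r_n,\\
v(t+1)&=\tau(n+1)+O(t^{-6})&&\text{if }|t-n|\le r_n,\\
v(t)&=\tau(n)+O(t^{-6})&&\text{if }|t-n|\le\delta,\\
\tau(n)v(t)&\ge-O(t^{-6})&&\text{in all cases.}
\end{aligned} \tag{11}$$

Take $t=E$. By the first two lines, B1 fails with margin $\frac12-o(1)$. So does B2 if $|E-n|>r_n$. Otherwise $|\phi_i(E)-\phi_i(n)|\le\frac14$. Each clause has an index with $\epsilon_i\tau(\phi_i(n))=-1$, and the last line of (11) gives the same margin.

If $|E-\lambda_i|>\delta/(2D)$, then $\zeta_i(E)\le\frac1{26}+o(1)$. If not, the third line of (11) gives $|v(E)|=1+o(1)$ for $i=1$, and $v(DE)=1+o(1)$ for $i=2$.

Altogether, $\operatorname{dist}(\xi,\mathcal B)\ge\frac12-\frac1{26}-o(1)$, uniformly in the sets and in $\lambda$. Replacing $w$ by $w'$ moves $\xi$ by at most $\frac15$. For large $E$ the distance still exceeds $\frac14$, and (9) applies. ∎

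### B. Machines as clauses

Consider a machine with finitely many states, registers $c_1,\dots,c_k\in\mathbb N$, and an oracle $Z\subset\mathbb N$. Each state carries one of the instructions in the table below. The machine starts with $c_2=e$ and all other registers zero. Such machines simulate oracle Turing machines, by the simulation in [11].

Let $p_1=2,\ p_2=3,\dots,p_k$ be the first primes. Introduce a set $\mathsf I=S_0$, a set $\mathsf Z$, and one set for each state. Add an unused set if needed to make $D$ even. We write $\mathsf M(n)$ for $n\in\mathsf M$. In the table, $\mathsf M$ is the set of the current state, and $\mathsf M'$, $\mathsf M''$ are those of its successors.

| Instruction | Clauses |
|---|---|
| Increase $c_r$ | $\mathsf M(n)\Rightarrow\mathsf M'(p_rn)$ |
| Decrease $c_r$, or branch if it is zero | $\mathsf M(p_rn)\Rightarrow\mathsf M'(n)$, and $\mathsf M(p_rn+j)\Rightarrow\mathsf M''(p_rn+j)$ for $0<j<p_r$ |
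| Branch on $c_1\in Z$ | $\mathsf M(n)\wedge\mathsf Z(n)\Rightarrow\mathsf M'(n)$, and $\mathsf M(n)\wedge\neg\mathsf Z(n)\Rightarrow\mathsf M''(n)$ |
| Halt | $\neg\mathsf M(n)$ |

Add the clauses $\mathsf I(n)\Rightarrow\mathsf M_{\rm start}(n)$ and $\mathsf Z(n)\Leftrightarrow\mathsf Z(p_rn)$ for $2\le r\le k$. Given $\lambda_1$, fix an integer $\ell>p_k(\lambda_1+1)$ coprime to $p_1\cdots p_k$, and put $\lambda_2=3^e\ell$.

**Lemma 5.** If the clauses hold for all $n\ge\lambda_1$ and $\lambda_2\in\mathsf I$, then the machine does not halt on input $e$ with the oracle $Z=\{i:2^i\lambda_2\in\mathsf Z\}$. Conversely, if it does not halt with some oracle $Z$, then the clauses can be satisfied for all $n\ge1$, with $\mathsf I=\{\lambda_2\}$.

*Proof.* Code the register contents by $\ell\prod_rp_r^{c_r}$. The equivalences for $\mathsf Z$ show that a code lies in $\mathsf Z$ exactly when $c_1\in Z$. By induction along the run, each code lies in the set of the current state. The choice of $\ell$ ensures that only values $n\ge\lambda_1$ are used. Hence no halting state is reached.

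For the converse, let the set of each state consist of the codes visited in that state. Let $\mathsf Z$ consist of the numbers $2^in$ with $i\in Z$ and $n$ odd. All the clauses then hold. ∎

### C. Proofs of Propositions 2 and 3

For a given machine, the constants are fixed in the following order. The clauses determine $\Pi$, and Lemma 3 gives $N$. A large $E_0\ge\bar E$ then gives the plant and $E_1$. Finally we fix an integer $\lambda_1\ge E_1$, and then $\ell$. None of these choices depends on $e$. Substituting $\lambda=(\lambda_1,\kappa\ell)$ gives a family (2).

*Proof of Proposition 2.* Take a machine that ignores its oracle and halts exactly on $\mathcal K$. Suppose that some feedback leaves no periodic orbit and no nonzero equilibrium. Lemmas 3(b), 4(i) and 5 then give $e\notin\mathcal K$, which proves S1.

If $e\notin\mathcal K$, Lemmas 5 and 4(ii) give a signal $w$. Put $\hat u(y)=w(y^2)$. By Lemma 3(a), this smooth feedback and all feedbacks within $\frac1{10}$ of it are stabilizers. Lemma 3(c) and Proposition 1 complete the proof of S2 and S3. ∎

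*Proof of Proposition 3.* There are disjoint recursively enumerable sets $\mathcal K_1,\mathcal K_2$ that no computable set separates [17]. Take a machine that halts when it finds an element of $\mathcal K_1\setminus Z$ or of $\mathcal K_2\cap Z$, and let $e=0$. It does not halt with $Z=\mathcal K_1$, so the plant has a proper IDA-PBC, as above.

Let $\hat u$ be any stabilizer or IDA-PBC. By Lemmas 3(b), 4(i) and 5, we have $|\hat u|<1$, and the set

$$Z=\{i:v(2^iD\lambda_2+k_0)>0\}$$

separates $\mathcal K_1$ from $\mathcal K_2$, where $\mathsf Z=S_{k_0}$. If $\hat u$ were computable, these integrals could be computed to any accuracy, since their tails are explicitly bounded. Their absolute values exceed $\frac12$, so $Z$ would be computable. This is a contradiction. ∎

## V. Plants That Are Nonlinear in the Input

A nonlinear input lets us require that an event occur infinitely often. We add a thin channel along the $x_2$-axis. Large orbits return from it only if a potential shaped by the feedback is unbounded. Put

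$$\Theta(u)=u^2(1-4u^2)^2 ,$$

which vanishes at the three levels $0,\pm\frac12$ of (10).

**Lemma 6.** Suppose that $\Pi_w\ge-2$ for all $N$, $w$ and $\lambda$, with arbitrary probes. There is an $N$ with the following property. For every sufficiently large $E_0$, there are $E_1>E_0$ and a polynomial $f(x,u,\lambda)$ over $\mathbb Z$ such that, for all $\lambda$:

(a) A feedback is a stabilizer if $|\hat u|<1$, $\Pi_{w_\pm}\le-\frac12$ on $[E_0,\infty)$, and $\int_0^\infty\Theta(w_\pm)\,ds=\infty$.

(b) Every stabilizer has $|\hat u|<1$, $\Pi_{w_+}<3$ on $[E_1,\infty)$, and $\int_0^\infty\Theta(w_+)\,ds=\infty$.

(c) Under every feedback, the origin is an equilibrium with a Hurwitz Jacobian.

*Proof.* See Appendix C. ∎

*Proof of Proposition 4. Membership.* A feedback is coded by an integer sequence listing approximations of its values at the rationals, together with local Lipschitz constants. Being such a code is arithmetical, and the flow is computable from the code. Global asymptotic stability is uniform on compact sets. It can therefore be expressed with quantifiers over rational radii, times and initial states. So the existence of a stabilizer is $\Sigma^1_1$.

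*The reduction.* There is a uniformly computable sequence of trees $\mathcal T_e$ of finite integer sequences for which

$$\{e:\mathcal T_e\text{ has an infinite path}\}$$

is $\Sigma^1_1$-complete [17, Chapter 16]. Take a machine that halts when it finds $i,j\in Z$ that do not code comparable nodes of $\mathcal T_e$. Then $\mathcal T_e$ has an infinite path exactly when the machine fails to halt with some *infinite* oracle.

To its clauses add three sets $\mathsf A$, $\mathsf P$ and $\mathsf L=S_1$, with

$$\begin{gathered}
\mathsf I(n)\vee\mathsf A(n)\Rightarrow\mathsf A(n+1),\qquad\neg\big(\mathsf I(n)\wedge\mathsf A(n)\big),\\
\mathsf P(n)\Rightarrow\mathsf I(n)\vee\mathsf A(n),\qquad\mathsf P(2n)\Leftrightarrow\mathsf P(n),\qquad\mathsf P(2n+1)\Leftrightarrow\mathsf I(2n+1),\\
\mathsf L(n+1)\Rightarrow\mathsf L(n)\vee\mathsf P(n+1),\qquad\mathsf L(n)\wedge\mathsf P(n)\Rightarrow\mathsf Z(n).
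\end{gathered} \tag{12}$$

Suppose that (12) holds for $n\ge\lambda_1$, with $\lambda_2\in\mathsf I$. On this range, the first line forces $\mathsf I=\{\lambda_2\}$ and $\mathsf A=\{n>\lambda_2\}$. Since $\lambda_2$ is odd and exceeds $2\lambda_1$, the second line forces $\mathsf P=\{2^i\lambda_2:i\ge0\}$. By the third line, $\mathsf L$ meets $[2^i\lambda_2,2^{i+1}\lambda_2)$ only if $i\in Z$. Hence $Z$ is infinite whenever $\mathsf L$ is.

Let $\Pi$ be the polynomial (9) for the enlarged list of clauses. Apply Lemma 6 to $\Pi+T$, where

$$T=E^2\,\eta(E)\,v(E)^2\,v(DE)^2\,\big(1-v(DE+1)\big)^2\ge0,\qquad\eta=\langle\Theta(w)\rangle_0 .$$

Fix the constants in the order of Section IV-C.

*A stabilizer gives a path.* By Lemma 6(b), $\Pi<3$ and $T<5$ for $E\ge\lambda_1$. So Lemmas 4(i) and 5 apply. For an integer $n\ge\lambda_1$ outside $\mathsf L$, we have $T(n)\ge n^2\eta(n)/16$. It follows that

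$$\int_n^{n+1}\Theta(w_+)\,ds\le2^N\bar K\,\eta(n)=O(n^{-2}).$$

The integral over $(0,\infty)$ diverges, so $\mathsf L$ is infinite. Thus $Z$ is infinite, and $\mathcal T_e$ has an infinite path.

*A path gives a stabilizer.* Let $Z$ be an infinite oracle with which the machine does not halt. Take the sets of Lemma 5, take $\mathsf A$ and $\mathsf P$ as above, and let $\mathsf L$ consist of the integers in $\bigcup_{i\in Z}[2^i\lambda_2,2^{i+1}\lambda_2)$. All the clauses hold for $n\ge1$.

In (10), multiply by $\frac9{10}$ the plateaus at the even integers $n_i=3\cdot2^{i-1}\lambda_2$, for $i\in Z$ with $i\ge2$. Then $\int_0^\infty\Theta(w)\,ds=\infty$, and Lemma 4(ii) still gives $\Pi\le-1$. We claim that $T=o(1)$, uniformly in $e$ and $Z$.

Suppose first that no $n_i$ is within $E/10$ of $E$. Then only the edges of the plateaus, of width $O(E^{-3})$, and the tails of $K$ contribute to $\eta(E)$. So $\eta(E)=O(E^{-3})$ and $T=O(E^{-1})$.

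Otherwise, an integer $n$ nearest to $E$ lies in $\mathsf L$. Apply the first two lines of (11), with the modified heights, at $t=E$ and then at $t=DE$. They show that $v(E)=O(E^{-6})$, or $v(DE)=O(E^{-6})$, or $v(DE+1)=1+O(E^{-6})$. In the last case we used that $Dn+1$ is odd, so its plateau is unchanged. Hence $T=O(E^{-10})$.

Thus $\Pi+T\le-\frac12$ on $[E_0,\infty)$, for an $E_0$ independent of $e$ and $Z$. By Lemma 6 and Proposition 1, $\hat u(y)=w(y^2)$ is a stabilizer and a proper IDA-PBC. ∎

## VI. Concluding Remarks and Future Work

The IDA-PBC based on Poincaré's Lemma describes all smooth global stabilizers of (1) with a Hurwitz closed-loop Jacobian. Nevertheless, no algorithm recognizes the planar polynomial plants to which it applies, and its solutions need not be computable. In Proposition 2, local stabilization and global state-feedback stabilization are always possible. The difficulty comes from asking for a global result with a static function of one state.

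Complete design procedures must therefore use additional structure. Our plants have a large degree, which we have not estimated, and they are not affine in the unmeasured state. The results do not apply to the three converters of [4], and they say nothing about dynamic output feedback. We leave open whether the problem is decidable for polynomial plants that are affine in $x_1$, and whether Proposition 4 holds for input-affine plants.

## Appendix A. Proof of Lemma 1

Let $\mathcal O_m$ be the class of functions $g$, smooth for large $E$, with $g^{(j)}=O(E^{-m+4j})$ for every $j\ge0$. Then $\mathcal O_m\mathcal O_n\subset\mathcal O_{m+n}$, and differentiation maps $\mathcal O_m$ into $\mathcal O_{m-4}$.

Near a large value $E_*$, use the coordinate $t=E_*^4(E-E_*)$ on a bounded interval. A map lies in $\mathrm{id}+\mathcal O_m$ exactly when, in these coordinates, it is within $O(E_*^{4-m})$ of the identity in each $C^j$ norm.

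*Letters.* Put $z=\phi^\gamma(s-\phi)$, so that $\partial_Ez=a(\gamma z/\phi-\phi^\gamma)$. By induction, $\partial_E^jF$ is a finite sum of terms

$$O(E^{-k+\gamma+4j})\,z^iK^{(l)}(z),\qquad i\le l .$$

Each $|z^iK^{(l)}(z)|$ is at most a constant times $K(z)$. For bounded $t$, the value $K(z)$ is comparable to its value at $E=E_*$, uniformly in $s$. Hence

$$\int_{\mathbb R}\sup_{|t|\le2}|\partial_E^jF|\,ds=O(E_*^{-k+4j}).$$

The same computation with $k=0$ shows that every reading lies in $\mathcal O_0$.

In the coordinate $t$, the $C^j$ norm of the right side of (3) therefore has integral $O(\varepsilon)$ in $s$, where $\varepsilon=E_*^{4-k}$. Solutions move by $O(\varepsilon)$. By the variational equations and Gronwall's inequality, the transition map differs from its first Picard iterate by $O(\varepsilon^2)$ in each $C^j$ norm. In the original coordinate this says

$$R=\mathrm{id}+cE^{-k}\bar K\xi+\mathcal O_{2k-4}. \tag{13}$$

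*Compositions.* Let $U=\mathrm{id}+g$ and $V=\mathrm{id}+h$, with $g,h\in\mathcal O_n$ and $n\ge10$. Their inverses lie in $\mathrm{id}+\mathcal O_n$. Taylor's formula in the coordinate $t$ gives

$$U\circ V=\mathrm{id}+g+h+g'h+\mathcal O_{3n-8}.$$

Put $\{g,h\}=g'h-gh'$. Subtracting the same formula for $V\circ U$, and composing with $(V\circ U)^{-1}$, we obtain the second of the identities

$$U\circ V=\mathrm{id}+g+h+\mathcal O_{2n-4},\qquad U\circ V\circ U^{-1}\circ V^{-1}=\mathrm{id}+\{g,h\}+\mathcal O_{3n-8}. \tag{14}$$

*Products.* Call a polynomial $g$ in the functions $\bar K\xi_i$ *realizable* if the following holds. For every accuracy $r\ge1$, every sufficiently large integer $m$ and every rational $c$, some word, chosen independently of $N$, equals

$$\mathrm{id}+cE^{-m}g+\mathcal O_{m+r}.$$

By (13), each $\bar K\xi_i$ is realizable. By (14), so are rational linear combinations of realizable functions.

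Let $g$ and $h$ be realizable. Their product is obtained from an identity in which the derivatives of $g$ and $h$ cancel:

$$\{E^{-i}g,\,E^{-j-1}h\}-\{E^{-i-1}g,\,E^{-j}h\}=2E^{-i-j-2}gh . \tag{15}$$

Write $m=i+j+2$ with $j\in\{i,i+1\}$, and replace $g$ by $cg/2$. Realize the four entries of (15) with accuracy $r+5$. Compose the commutator of the first pair with the inverse of the commutator of the second.

The errors in the entries contribute $\mathcal O_{(i+j+1)+(r+5)-4}=\mathcal O_{m+r}$. The errors from (14) lie in $\mathcal O_{3i-8}$, which is contained in $\mathcal O_{m+r}$ for large $m$. So $gh$ is realizable.

*Conclusion.* Write $\Pi=\sum_jE^j\Pi_j(\xi)$. A probe with $\psi=1$ has reading exactly one. Use it to make all the $\Pi_j$ homogeneous of a common degree $d\ge1$. Then each $\bar K^d\Pi_j(\xi)$ is realizable. Realize it with exponent $m-j$ and accuracy $j+1$, and compose these words. For large $m$, (14) gives (4). ∎

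## Appendix B. Proof of Lemma 2

Since $F_j=O(E^{-6})$, the right side of (6) tends to zero as $E\to\infty$. Hence $|E(\theta)-E_*|\le1$ on $[0,\pi]$.

Define the windows $I_j=\{|\theta-\theta_j|\le E_*^{-3/4}\}$. Outside $I_j$, the $j$th term of $\Psi$ is $O(E_*^{-N/2})$. Indeed, outside the $j$th sector its denominator is at least a constant times $E_*^N$. Inside the sector but outside $I_j$, we have

$$|s-\phi_j(E)|=|E(A(\theta)-a_j)-b_j|\ge\tfrac14E_*^{1/4},$$

and the decay of $K$ gives the bound. So the total change of $E$ outside the windows is $O(E_*^{1-N/2})$.

In $I_j$ we have $ds/d\theta=\sigma_jE_*(1+o(1))$, and we may use $s$ as the independent variable. The two cutoff factors of the $j$th term equal $1+O(E_*^{-N/2})$ there. Thus (6) becomes

$$\frac{dE}{ds}=F_j(E,s)\,\psi_j(s,w_j(s),\lambda)+O(E_*^{-N/2}).$$

The variable $s$ runs, in the direction $\sigma_j$, between the two values $\phi_j(E_*)\pm(1+o(1))E_*^{1/4}$.

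Since $\partial_EF_j=O(E^{-2})$, Gronwall's inequality keeps this solution within $O(E_*^{1-N/2})$ of the solution of (3) through the same entry point. By the decay of $K$, the latter varies by $O(E_*^{-N/2})$ outside this range of $s$. Crossing $I_j$ therefore applies $R_j^{\sigma_j}$, with error $O(E_*^{1-N/2})$.

Letters and their inverses are 2-Lipschitz for large $E$, so the finitely many errors add up to $O(E_*^{1-N/2})$. Finally, $1-N/2\le-m-1$. ∎

## Appendix C. Proof of Lemma 6

*Construction.* Take $W$, $N$ and $X$ as in Section III. With subscripts denoting partial derivatives, define

$$B=\frac1{1+E^{4N}\cos^2\theta},\qquad\rho=\Theta(u)+\frac1{(1+s)^2},\qquad\Gamma=\frac{B_\theta}{\rho-B_E}.$$

Since $-4N/E\le B_E\le0$, the denominator of $\Gamma$ is positive. Add $\Gamma\dot\theta$ to $\dot E$ in (5), and form $Y$ as in (7). Now $\Delta$ also clears the denominator of $\Gamma$, so it depends on $u$. It remains positive for $x\ne0$. Because $\rho\ge(1+s)^{-2}$, we can still arrange $1/\Delta=O(E^{-N})$.

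Put $f=\nu Y$, scaled to have integer coefficients. Claim (c) follows as before. If $|\hat u(y)|\ge1$ for some $y$, then $\nu$ vanishes at a point $(x_1,y)$ with $x_1\neq0$, and $\hat u$ is not a stabilizer. Assume from now on that $|\hat u|<1$.

The orbits then satisfy

$$dE/d\theta=\Gamma+h ,$$

where $h$ is a right side of the form (6), with or without damping. In particular, $h$ is bounded for $E\ge1$.

Call $\mathcal C=\{E^N|\cos\theta|\le1\}$ the *channel*. Outside it, $B\le E^{-2N}$ and $|B_\theta|\le2E^{-N}$. So $\Gamma=O(E^{2-N})$ there, which is an admissible error in (6).

*An almost conserved quantity.* In the upper half-plane, define

$$G_+(s)=\int_0^s\Big[\Theta(w_+(t))+\frac1{(1+t)^2}\Big]dt,\qquad H=G_+(s)-B .$$

The lower half-plane is treated in the same way, with $G_-$. Using $s=EA$ and $B_\theta=(\rho-B_E)\Gamma$, we find

$$\frac{dH}{d\theta}=\rho(A-1)\Gamma+(\rho A-B_E)h+\rho EA'=O(E). \tag{16}$$

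For the first term we used $|\rho\Gamma|\le|B_\theta|$, $|A-1|=O(|\cos\theta|)$ and $|B_\theta\cos\theta|\le2$.

*Crossing the channel.* Start at $\theta=0$ with a large amplitude $E_*$. Let $I$ be the interval around $\pi/2$ on which $|\cos\theta|\le(E_*/2)^{-N}$. Before reaching $I$ the orbit is outside $\mathcal C$, and the estimates of Lemma 2 apply. Let $s_0$ and $H_0$ be the values of $s$ and $H$ on entering $I$.

As long as $|H-H_0|\le E_*^{-3}$, we have $G_+(s)\ge G_+(s_0)-2E_*^{-3}$. Since $G_+'\ge(1+s)^{-2}$, this gives $s\ge s_0-1$. At points outside $\mathcal C$ we also have $G_+(s)\le G_+(s_0)+2E_*^{-3}$, and so $s\le s_0+1$. Therefore

$$E_*/2<E\le2E_*+|\cos\theta|^{-1/N}.$$

The integral of this upper bound over $I$ is $O(E_*^{1-N})$. By (16) and continuity, $H-H_0=O(E_*^{1-N})$ for as long as the solution exists in $I$. There are two cases.

If $G_+(\infty)<\infty$ and $E_*$ is large, the orbit cannot reach $\theta=\pi/2$. There $B=1$, which would require $G_+(s)\ge G_+(s_0)+\frac12$. So the orbit remains in $\{E>E_*/2\}$, and $\hat u$ is not a stabilizer.

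If $G_+(\infty)=\infty$, the bound $G_+(s)\le H+1$ prevents escape, and the orbit crosses $I$. It leaves $I$ outside $\mathcal C$, with $G_+(s)-G_+(s_0)=O(E_*^{1-N})$. The net change of $E$ across $I$ is thus $O(E_*^{3-N})=O(E_*^{-m-1})$. Hence (8) holds, with constants independent of the feedback.

*No other orbit escapes.* Suppose that $G_\pm(\infty)=\infty$, and consider any orbit that stays in $\{E\ge1\}$. Outside $\mathcal C$, the derivative $dE/d\theta$ is bounded. Escape at a finite angle is therefore possible only as $|\cos\theta|$ decreases to zero. In that case $E\le\text{const}+|\cos\theta|^{-1/N}$, which is integrable. By (16), $H$ is bounded. Then $G_\pm(s)$, $s$ and $E$ are bounded, so there is no escape.

Finally, $\Gamma/E$ is bounded when $E$ is bounded. We can thus choose $E_0$, $\Lambda$ and $E_1$ as in the proof of Lemma 3. Since $G_\pm(\infty)=\infty$ is equivalent to $\int_0^\infty\Theta(w_\pm)\,ds=\infty$, the arguments given there prove (a) and (b). ∎
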